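# The Reference Point Decides the Benefit of the MOEA/D's Solution Exchange: Tight Runtime Bounds on OneMinMax

Claude

*Autonomous unpublished manuscript*

## Abstract

The subproblems of the MOEA/D share their offspring within a communication radius $r$. Doerr, Elmoutassim, Krejca, and Mushiata Kibulu showed that on OneMinMax, with the reference point fixed at the ideal point, every radius $r\ge1$ lowers the expected runtime from $\Theta(n^2\log n)$ to $\Theta(n^2)$. We show that both this gain and its independence of $r$ depend on that choice of reference point.

We keep their setting of $n+1$ Chebyshev subproblems with uniform weights and bitwise mutation. We place the reference point an offset $\delta$ beyond either the ideal point or the best objective values seen so far. For all $r\in[1..n]$ and $\delta\in[0,n]$, and for uniform and cyclical subproblem selection, we determine the expected number of function evaluations up to constant factors.

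With the reference point of the original MOEA/D (best values so far, no offset), the runtime is $\Theta(n^2\log n)$ for every radius. With offset $n$, it is $\Theta(n^2/r+n\log n)$ for uniform selection and $\Theta(n^2\log(r+1)/r)$ for cyclical selection. Large radii then save a factor of $\Omega(n)$ and attain $\Theta(n\log n)$, which is optimal among unary unbiased algorithms.

## 1 Introduction

When the objectives of an optimization problem conflict, one usually looks for the set of best trade-offs, the Pareto front. Multi-objective evolutionary algorithms are a standard tool for this task. Among them, the MOEA/D [ZL07] follows a distinctive approach. It maintains one solution for each of several single-objective subproblems and offers every new solution to the subproblems within a *communication radius* $r$.

The first proof that this exchange pays off is recent. Doerr, Elmoutassim, Krejca, and Mushiata Kibulu [DEKM26] consider the OneMinMax (OMM) benchmark of size $n$ with $n+1$ Chebyshev subproblems. They obtain an expected runtime of $\Theta(n^2\log n)$ for $r=0$ and of $\Theta(n^2)$ for all $r\ge1$. This suggests that one should communicate, but that the radius hardly matters.

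Chebyshev subproblems measure a weighted distance to a *reference point*. In [DEKM26], this point is set in advance to the ideal point $(n,n)$, which a user normally does not know. The original MOEA/D uses the best objective values seen so far, and some variants add an optimistic offset to these values [WXI+17]. We therefore ask: *how does the benefit of the solution exchange depend on the reference point?*

**Our Contribution.** We answer this question for OMM with $n+1$ uniformly weighted Chebyshev subproblems and bitwise mutation. The reference point exceeds, by $\delta\in[0,n]$ in each component, either the ideal point (*fixed* rule) or the best values seen so far (*adaptive* rule). For all $r\in[1..n]$, Theorem 1 gives the following expected numbers of function evaluations.

| | Fixed rule | Adaptive rule |
|---|---|---|
| Uniform selection | $\Theta\Big(\frac{n^2}{r}+\frac{n^2\log(\delta+2)}{\delta+1}\Big)$ | $\Theta\Big(\frac{n^2}{r}+\frac{n^2\log n}{\delta+1}\Big)$ |
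| Cyclical selection | $\Theta\Big(\frac{n^2\log(r+1)}{r}+\frac{n^2\log(\delta+2)}{\delta+1}\Big)$ | $\Theta\Big(\frac{n^2\log(r+1)}{r}+\frac{n^2\log n}{\delta+1}\Big)$ |

The main theorem of [DEKM26] is the left column with $\delta=0$. The other cases show three new effects.

- **With the original reference point, no radius helps asymptotically.** The adaptive rule with $\delta=0$ needs $\Theta(n^2\log n)$ evaluations even if every offspring is offered to all subproblems.
- **With a large offset, large radii help a lot.** For $\delta=n$ and uniform selection, the runtime is of order $n^2/r$ until it reaches $\Theta(n\log n)$. Without communication, the same offset still gives $\Omega(n^2\log n)$ (Proposition 11).
- **The selection order matters.** For $\delta=n$ and $r\le n/\ln n$, cyclical selection is slower than uniform selection by a factor of $\Theta(\log(r+1))$.

To our knowledge, the best previous OMM guarantees for the standard MOEA/D with only bitwise mutation are $O(n\log^2n)$ for weighted sums [ZZZD26] and $O(n^{3/2}\log^2n)$ for the Chebyshev decomposition [TZD26]. Both use fewer subproblems. The $O(n\log n)$ bound that we obtain from an offset improves on both, and no unary unbiased algorithm is asymptotically faster.

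**Outline.** Section 2 reviews earlier work, and Section 3 defines the setting. Section 4 contains the tight bounds for $r\ge1$, and Section 5 treats $r=0$. Section 6 lists open questions. Two longer proofs are in the appendix.

## 2 Related Work

Li et al. [LZZZ16] began the runtime analysis of the MOEA/D. They proved an $O(n^2\log n)$ bound for OMM without exchange, and a $\Theta(n\log n)$ bound for an idealized serial variant. Doerr, Krejca, and Weeks [DKW24] allow fewer subproblems and include the time needed to adapt the reference point. With power-law mutation of exponent $\beta\in(1,2)$, their best bound is $O(n^\beta\log n)$.

Zhang et al. [ZZZD26] obtain $O(n\log^2n)$ with logarithmically many weighted-sum subproblems. Tu, Zheng, and Doerr [TZD26] obtain $O(n^{3/2}\log^2n)$ for the Chebyshev decomposition as a side result of their work on approximation guarantees. None of these three works exploits an exchange of solutions. Bounds of order $n\log n$ for OMM are known from other mechanisms, such as one-point crossover in the MOEA/D [HZC+21] and diversity-based parent selection in the SEMO [CGNS20].

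The closest work is [DEKM26]. Its upper bound lets a good solution spread to many subproblems and then waits for one of them to improve it. Lässig and Sudholt [LS14] developed this type of argument for island models, and our Lemma 6 uses it too. The remaining Pareto optima are found in [DEKM26] one at a time, at a quadratic cost that we cannot afford. The lower bound there concerns only the last improvement and a reference point that never moves.

Our lower bounds borrow two classic ideas: following the ancestors of an individual [Wit06], and looking for a bit that is never flipped [DJW02].

The choice of the reference point has been studied experimentally [WXI+17, WZL+17], and optimistic offsets are known from that literature. We know of no runtime analysis of such offsets or of their interaction with the radius.

## 3 Preliminaries

We write $[a..b]$ for the set of integers in $[a,b]$. All asymptotics refer to $n\to\infty$ and are uniform in $r$ and $\delta$. We always assume that $n$ is sufficiently large.

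#### The OneMinMax Benchmark

An *individual* is a string $x\in\{0,1\}^n$, and its *value* is its number of zeros, $|x|_0$. OneMinMax [GL10] asks to maximize both components of $f(x)=(|x|_0,\,n-|x|_0)$. Every individual is Pareto-optimal, so the Pareto front has one point for each value in $[0..n]$.

#### The MOEA/D Algorithm

Subproblem $i\in[0..n]$ has weight $\lambda_i=i/n$. Given the reference point $z$, it minimizes
$$g_i(x)=\max\{\lambda_i\,|z_1-f_1(x)|,\ (1-\lambda_i)\,|z_2-f_2(x)|\}.$$
(The definition displayed in [DEKM26] has a minimum, but the case distinction used there is that of the maximum.)

> **Algorithm 1.** Choose $x^{(0)},\dots,x^{(n)}$ independently and uniformly at random, and initialize $z$ and the archive of non-dominated solutions. Then repeat the following iteration.
> 1. Select a subproblem $i$.
> 2. Create $y$ from $x^{(i)}$ by flipping each bit independently with probability $1/n$.
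> 3. Update $z$ and the archive.
> 4. For all $j\in[0..n]$ with $|j-i|\le r$: if $g_j(y)\le g_j(x^{(j)})$, set $x^{(j)}\gets y$.

We say that subproblem $j$ *holds* the value of $x^{(j)}$, and that it is *offered* the value of $y$ in step 4.

**Subproblem selection.** *Uniform* selection picks $i$ uniformly at random. *Cyclical* selection proceeds in *rounds*, each of which selects $0,1,\dots,n$ in this order.

**Reference point.** Let $\delta\in[0,n]$. The *fixed* rule sets $z=(n+\delta,n+\delta)$. The *adaptive* rule sets $z_j$ to $\delta$ plus the largest $f_j$-value generated so far, including that of the current offspring.

We write $z=(b,\,n-a)$. Let $m$ and $M$ be the smallest and the largest value generated so far, and call $m$ the *record*. Then $(a,b)=(-\delta,n+\delta)$ for the fixed rule, and $(a,b)=(m-\delta,M+\delta)$ for the adaptive rule. All values compared in step 4 lie in $[a,b]$, and as a function of the value $v$ we have
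$$g_i(v)=\max\{\lambda_i(b-v),\ (1-\lambda_i)(v-a)\}.$$
We call $t_i=a+\lambda_i(b-a)$ the *target* of subproblem $i$. Since $b-a\le3n$,
$$t_i\le a+3i.\tag{1}$$

#### Runtime on OMM

The *runtime* is the number of evaluations of $f$ until the archive covers the Pareto front, that is, until all values in $[0..n]$ have been generated. It is $n+1$ plus the number of iterations.

#### Basic Estimates

The following bounds hold for a parent of value $u$.

- **(M1)** The offspring is a copy with probability $(1-1/n)^n\ge1/4$. If $k\in[1..n]$ and $u\le k$, its value is at most $k-1$ with probability at least $k/(4n)$. (Flip a single zero if $u=k$, and nothing otherwise.)
- **(M2)** If $u\le n/2$ and $d\in[0..3]$, its value is $u+d$ with probability at least $\frac14\binom{n-u}{d}n^{-d}\ge c_0:=1/864$.
- **(M3)** If $u=k+d$ with $k\ge0$ and $d\ge1$, its value is at most $k$ with probability at most $\binom{k+d}{d}n^{-d}\le((k+1)/n)^d$.

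The following bounds hold for a nonempty set $J$ of subproblems.

- **(S1)** Suppose we wait for an event that occurs with the $X$-th selection from $J$. The expected number of iterations is $(n+1)E[X]/|J|$ for uniform selection, by Wald's equation. It is at most $(n+1)(E[X]/|J|+1)$ for cyclical selection.
- **(S2)** The first $T$ iterations contain at most $|J|(T/(n+1)+1)$ selections from $J$ in expectation.

## 4 Tight Runtime Guarantees for Non-Trivial Radii and All Offsets up to $n$

Define
$$A=\begin{cases}n^2/r&\text{for uniform selection,}\\ n^2\ln(r+1)/r&\text{for cyclical selection,}\end{cases}\qquad B=\begin{cases}n^2\ln(\delta+2)/(\delta+1)&\text{for the fixed rule,}\\ n^2\ln(n)/(\delta+1)&\text{for the adaptive rule.}\end{cases}$$

**Theorem 1.** *Let $r\in[1..n]$ and $\delta\in[0,n]$. Consider Algorithm 1 on OMM with either selection scheme and either reference point rule. Its expected runtime is $\Theta(A+B)$.*

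The two terms reflect two bottlenecks. The term $A$ comes from the limited speed at which solutions travel between subproblems. The term $B$ comes from the limited number of subproblems that keep an extremal solution.

Informally, suppose that the record is a small value $k$. About $k+\delta$ subproblems have a target below $k$ under the fixed rule, but only about $\delta+1$ under the adaptive rule. If $w$ subproblems hold the record, improving it takes about $n^2/(kw)$ iterations. Summing over $k$ gives $B$. The difficulty in the lower bound is that many other subproblems may accept the record temporarily, in particular when their targets move.

**Corollary 2.** *In the setting of Theorem 1, the following hold.*

1. *For the adaptive rule with $\delta=0$, the expected runtime is $\Theta(n^2\log n)$ for every $r\in[1..n]$.*
2. *For either rule with $\delta=n$, it is $\Theta(n^2/r+n\log n)$ for uniform selection and $\Theta(n^2\log(r+1)/r)$ for cyclical selection.*
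3. *For either rule, it is $O(n\log n)$ if and only if both $\delta=\Omega(n)$ and the radius satisfies $r=\Omega(n/\log n)$ for uniform selection or $r=\Omega(n)$ for cyclical selection.*

Every unary unbiased algorithm needs $\Omega(n\log n)$ expected evaluations to find the optimum of OneMax [LW12]. An evaluation of OMM carries the same information as one of OneMax, and covering the front requires the all-ones string. Hence the runtime in item 3 is optimal in this class.

### 4.1 The Upper Bound

**Theorem 3.** *In the setting of Theorem 1, the expected runtime is $O(A+B)$.*

We first describe which values a subproblem accepts.

**Lemma 4.** *The function $g_i$ is strictly decreasing on $[a,t_i]$ and strictly increasing on $[t_i,b]$. If $i\le n/2$ and $u,v\in[a,b]$ satisfy $u\le t_i$ and $g_i(v)\le g_i(u)$, then $u\le v\le2t_i-u$.*

*Proof.* We have
$$g_i(v)=\lambda_i(1-\lambda_i)(b-a)+\max\{\lambda_i(t_i-v),\ (1-\lambda_i)(v-t_i)\}.$$
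This gives the first claim, since a slope vanishes only if the corresponding interval is a single point. The first claim excludes $v<u$. If $v>2t_i-u$, then $(1-\lambda_i)(v-t_i)>(1-\lambda_i)(t_i-u)\ge\lambda_i(t_i-u)$, so $g_i(v)>g_i(u)$. ∎

For $k\in[0..n]$, let $w_k=\lfloor(\delta+k)/6\rfloor+1$ for the fixed rule and $w_k=\lfloor\delta/6\rfloor+1$ for the adaptive rule. Let $I_k=[0..w_k-1]$.

**Lemma 5.** *Once a subproblem $i\in I_k$ holds or is offered a value of at most $k$, it holds a value of at most $k$ forever.*

*Proof.* It suffices to show that, in any comparison, $u\le k$ and $g_i(v)\le g_i(u)$ imply $v\le k$. If $u\ge t_i$, then $v\le u$ by Lemma 4. This settles the adaptive rule, for which (1) gives $t_i\le m\le u$. For the fixed rule, we have $i\le n/3$, and (1) gives $t_i\le k/2$. If $u<t_i$, Lemma 4 therefore yields $v\le2t_i-u\le k$. ∎

**Lemma 6.** *After an expected number of $O(A+B)$ iterations, some subproblem in $I_0$ holds value $0$.*

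The proof is in Appendix A. It alternates between spreading a value of at most $k$ inside $I_k$ and waiting for an improvement. Under uniform selection, one suitable copy informs about $r/2$ further subproblems at once, which leads to the term $n^2/r$.

It remains to fill in the front. We do so by letting groups of neighboring subproblems advance together.

**Lemma 7.** *Suppose that values $0$ and $n$ have been generated and that some $j_0\in I_0$ holds value $0$. Then all values in $[0..\lfloor n/2\rfloor]$ are generated within an expected number of $O(n^2/r+n\log n)$ further iterations.*

*Proof.* From now on, $(a,b)=(-\delta,n+\delta)$ under both rules. Thus $t_j=-\delta+\sigma j$ with $\sigma=1+2\delta/n\in[1,3]$. Let $h=\lfloor n/2\rfloor$. For $j\in[0..h]$, let $s_j=\max\{t_j,0\}\le n/2$ and $p_j=\lfloor s_j\rfloor$.

The sequence $(s_j)$ is nondecreasing and convex. Its increments are at most $3$, and they are at least $1$ once $s_j>0$. Hence, for $j<h$,
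$$\lceil s_j\rceil\le p_{j+1}\le p_j+3.\tag{2}$$
Lemma 4 implies the following property. (If $t_j\le0$, then $u=0$ is the unique best value.)

> $(*)$ Once $j\le h$ holds or is offered a value $u\le s_j$, it holds a value in $[u,\,2s_j-u]$ forever.

Call $j$ *settled* once it has held or been offered $p_j$ in the period under consideration. By $(*)$, a settled subproblem holds a value in $[p_j..\lceil s_j\rceil]$. Subproblem $j_0$ is settled, because $t_{j_0}\le0$.

Fix $v\in[1..h]$, and let $i\in[j_0..h]$ be maximal with $p_i<v$. Then $v-p_i\le3$. This follows from (2) if $i<h$, and from $t_h\ge h-1$ if $i=h$. So once $i$ is settled, it creates $v$ within $O(n)$ expected iterations, by (M2) and (S1).

**One stage.** Let $j<i$ be settled, and put $\ell=\lfloor(\min\{r,i-j\}-1)/4\rfloor$. We show that some index in $[j+\max\{1,\ell\}..i]$ is settled after $O(n)$ expected iterations.

By (2), (M2), and (S1), subproblem $j$ creates the value $p_{j+1}$ within $O(n)$ expected iterations. This settles $j+1$, and we are done if $\ell\le1$. Otherwise, this offspring is also offered to all of $J=[j+\ell+1..j+2\ell]$.

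We maintain a settled index $q$ such that $p_q$ has been offered to all of $J$, starting with $q=j+1$. Suppose that $q<j+\ell$, and let $u$ be the value held by a member of $J$. By $(*)$ and convexity,
$$p_q\le u\le2s_{j+2\ell}-p_q<2s_{j+2\ell}-s_j+1\le s_{j+4\ell}+1.$$
Since $u$ is an integer, (2) gives $u\le p_{j+4\ell+1}$.

Let $q'>q$ be minimal with $p_{q'}\ge u$. Then $q'\le j+4\ell+1\le i$, and $p_{q'}-u\le3$ by (2). When this member of $J$ is selected, it creates $p_{q'}$ with probability at least $c_0$. As $4\ell+1\le r$, the offspring is offered to $q'$ and to all of $J$, so we may replace $q$ by $q'$.

After at most $\ell$ such successes, we have $q\ge j+\ell$. This takes at most $\ell/c_0$ selections from $J$ in expectation. Since $|J|=\ell$, it takes $O(n)$ expected iterations by (S1).

**All stages.** Let $D$ be the distance from $i$ to the largest settled index in $[0..i]$. Note that $\max\{1,\ell\}\ge\min\{r,D\}/8$ when $j$ is this index. Split time into windows of $Cn$ iterations, for a large constant $C$. Call a window *successful* if it starts with $D>0$ and lowers $D$ by at least $\min\{r,D\}/8$, or if it starts with $D=0$ and creates $v$.

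By Markov's inequality, each window is successful with probability at least $1/2$, whatever happened before. After $\nu=\lceil8n/r+8\ln n\rceil+2$ successful windows, $v$ has been created. By Hoeffding's inequality, $8\nu$ windows contain fewer than $\nu$ successes with probability at most $e^{-9\nu/4}\le n^{-2}$.

A union bound over $v$ shows that $8\nu Cn$ iterations create all required values with probability at least $1/2$. The assumptions of the lemma persist, so we can repeat the argument after a failure. The expected time is thus $O(\nu n)$. ∎

*Proof of Theorem 3.* Complementing all bits and replacing each index $i$ by $n-i$ leaves the algorithm unchanged, except that it reverses the cyclical order. Lemmas 6 and 7 use this order only through (S1), so their mirror images hold too.

We apply Lemma 6 to both ends of the front and note that, by Lemma 5, the extremal values are kept. We then apply Lemma 7 to both halves. The total is $O(A+B+n\log n)$, and $n\log n=O(B)$ because $\delta\le n$. ∎

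### 4.2 A Lower Bound from the Communication Radius

**Theorem 8.** *In the setting of Theorem 1, the expected runtime is $\Omega(A)$.*

*Proof.* With probability $1-o(1)$, no initial individual has value $0$. We bound the probability that an early offspring has value $0$.

**Uniform selection.** Let $\Phi_t=\sum_i2^{-|x^{(i)}|_0}$ after $t$ iterations. Then $E[\Phi_0]=(n+1)(3/4)^n$. The number $F$ of bits flipped by a mutation satisfies $E[2^F]=(1+1/n)^n\le e$. Given the current population, the next offspring $y$ therefore satisfies $E[2^{-|y|_0}]\le e\Phi_t/(n+1)$.

The offspring replaces at most $2r+1$ individuals, so
$$E[\Phi_{t+1}]\le\Big(1+\frac{e(2r+1)}{n+1}\Big)E[\Phi_t]\le e^{9r/n}E[\Phi_t].$$
Hence the offspring of iteration $t+1$ has value $0$ with probability at most $e(3/4)^ne^{9rt/n}$. Since $9/40<\ln(4/3)$, the sum of these probabilities over all $t\le n^2/(40r)$ is $o(1)$.

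**Cyclical selection.** Let $R=r+1$ and $\tau=\lfloor\varepsilon n\ln(R)/R\rfloor$, for a constant $\varepsilon\le1/3$ chosen below. Then $1\le\tau\le n$. Denote by $(s,i)$ the iteration of round $s\in[1..\tau]$ that selects $i$. We sample in advance the set of bits flipped in each such iteration.

The ancestry of an offspring is a chain of iterations in which consecutive subproblem indices differ by at most $r$. Let $c_0'$ be the first index of the chain, so that the ancestry starts with the initial individual of subproblem $c_0'$. Let $c_s'$ be the index of the last iteration of the chain in rounds $1,\dots,s$, or $c'_0$ if there is none. Indices increase within a round. Therefore $c'_s\ge c'_{s-1}-r$, and the chain lies in the *corridor*
$$\{(s,i): s\in[1..\tau],\ c'_{s-1}-r\le i\le c'_s\}.$$

The nonnegative integers $c'_s-c'_{s-1}+r$ sum to at most $n+r\tau$. So a corridor contains at most $L=n+R\tau$ iterations, and there are at most $(n+1)\binom L\tau$ possible sequences $(c'_0,\dots,c'_\tau)$.

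Fix such a sequence. Call a bit position *frozen* if it is $0$ in the initial individual of $c'_0$ and no iteration of the corridor flips it. Positions are frozen independently, each with probability at least $\frac12\,4^{-L/n}$. Hence
$$\Pr[\text{no position is frozen}]\le\exp\big(-\tfrac n2\,4^{-L/n}\big).\tag{3}$$
As $L/n\le1+\frac13\ln R$, this is at most $\exp(-n/(8\sqrt R))$.

Next, $L\le2Rn$, and $x\mapsto x\ln(2eRn/x)$ is increasing on $(0,n]$. Thus
$$\ln\binom L\tau\le\tau\ln\frac{2eRn}{\tau}\le\varepsilon n\,\frac{\ln R}{R}\,\ln\frac{8R^2}{\varepsilon}\le\frac n{16\sqrt R}.$$
The last step holds for all $R\ge2$ if $\varepsilon$ is a small enough absolute constant, because $\ln^2(R)/\sqrt R$ is bounded.

An offspring of value $0$ requires a corridor without a frozen position. By a union bound, the first $\tau$ rounds create such an offspring with probability at most $(n+1)\exp(-n/(16\sqrt R))=o(1)$. These rounds comprise $\Omega(n^2\log(r+1)/r)$ iterations. ∎

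### 4.3 A Lower Bound from the Reference Point

**Theorem 9.** *In the setting of Theorem 1, the expected runtime is $\Omega(B)$.*

Let $K=\lfloor n^{1/5}\rfloor$ for the adaptive rule and $K=\min\{\lfloor n^{1/5}\rfloor,\lfloor\delta\rfloor+1\}$ for the fixed rule. Let $T^*=\lceil n^2\ln n\rceil$. Call subproblem $i$ *outer* if $i<6\delta+12$, and *inner* otherwise.

The key lemma says that, for every radius, the inner subproblems make none of the last $K$ improvements.

**Lemma 10.** *With probability $1-o(1)$, the following holds. If value $0$ has been generated by the end of iteration $T^*$, then for every $k\in[1..K]$, the record takes the value $k$, and the iteration that lowers it from $k$ selects an outer subproblem.*

The proof is in Appendix B. An inner subproblem that holds the record $k$ creates the value $k+1$ with constant probability. This makes $r$ consecutive subproblems reject $k$, and copies of the record cannot cross such a barrier. The record thus reaches too few inner subproblems to be improved there.

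*Proof of Theorem 9.* Let $W=\Theta(\delta+1)$ be the number of outer subproblems, and let $H_K=\sum_{k=1}^K1/k$. Put $T=\lfloor n^2H_K/(2W)\rfloor\le T^*$. We have $H_K=\Omega(\log n)$ for the adaptive rule. Since $\delta\le n$, we have $H_K=\Omega(\log(\delta+2))$ for the fixed rule. Hence $T=\Omega(B)$.

Let $Z$ be the sum of $1/k$ over all $k\in[1..K]$ such that an outer subproblem lowers the record from $k$ during the first $T$ iterations. By (M3), a mutation lowers a record $k$ with probability at most $k/n$. Each selection of an outer subproblem therefore adds at most $1/n$ to $Z$ in expectation. By (S2),
$$E[Z]\le\frac Wn\Big(\frac T{n+1}+1\Big)\le\frac{H_K}2+\frac Wn.$$

If $\delta\le\sqrt n$, then $W/n=o(1)$. Otherwise, $H_K=\Omega(\log n)$ and $W/n\le2$. In both cases, $W/n=o(H_K)$, so Markov's inequality gives $\Pr[Z=H_K]\le1/2+o(1)$.

By Lemma 10, value $0$ is generated within $T$ iterations with probability at most $\Pr[Z=H_K]+o(1)\le 1/2+o(1)$. ∎

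### 4.4 Proof of the Tight Runtime Guarantee

Theorem 3 gives the upper bound of Theorem 1. Theorems 8 and 9 give the lower bound $\Omega(\max\{A,B\})=\Omega(A+B)$. Corollary 2 follows by evaluating $A$ and $B$. ∎

## 5 A Super-Quadratic Lower Bound without Communication

An offset alone does not speed up the algorithm. The gain in Corollary 2 thus requires the exchange of solutions.

**Proposition 11.** *For $r=0$, any $\delta\in[0,n]$, either rule, and either selection scheme, the expected runtime of Algorithm 1 on OMM is $\Omega(n^2\log n)$.*

*Proof.* With probability $1-o(1)$, the first $\lfloor n^2\ln(n)/8\rfloor$ iterations select no subproblem more than $L=\lfloor n\ln(n)/4\rfloor$ times. This is certain for cyclical selection, and it follows from a Chernoff bound and a union bound for uniform selection.

Consider the initial individual and the first $L$ mutations of one subproblem. As in (3), the probability that each of its initial zeros is flipped at least once is at most $\exp(-\frac n2\,4^{-L/n})\le\exp(-\sqrt n/2)$. Since $r=0$, the subproblem cannot reach value $0$ otherwise. A union bound over the subproblems completes the proof. ∎

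## 6 Conclusion

On OMM with $n+1$ Chebyshev subproblems and bitwise mutation, the radius and the reference point have to be chosen together. The radius limits how fast a good solution spreads, and the reference point limits how many subproblems keep it. The same exchange mechanism saves no asymptotic factor with the original reference point, a logarithmic factor with the ideal point, and a factor of $\Omega(n)$ with a large offset and radius.

Our runtime counts evaluations of $f$, whereas a larger radius also causes more comparisons per iteration. These need not increase the total. For uniform selection with $\delta=n$ and $r=\lceil n/\ln n\rceil$, the $O(n\log n)$ expected evaluations come with $O(n^2)$ expected comparisons in step 4, the same order as for $r=1$.

Several questions remain open. For $\delta=\omega(n)$, the gaps between neighboring targets become unbounded, and we do not know at which point a larger offset starts to hurt. It is also unclear how the offset interacts with smaller numbers of subproblems, and how it behaves on problems where most individuals are dominated.

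## Appendix A: Proof of Lemma 6

Let $\rho=\min\{r,w_0\}$. We only use offers made within distance $\rho$. Say that *level $k$ is attained* if $\rho$ consecutive subproblems in $I_k$ hold values of at most $k$. By Lemma 5, this property is permanent. Level $n$ is attained at the start, and it suffices to attain level $0$.

Suppose that some $j\in I_k$ creates a value of at most $k-1$. Then level $k-1$ is attained. Indeed, $j\le w_k-1\le w_{k-1}$. If $j\ge\rho$, the offspring is offered to $[j-\rho..j-1]\subseteq I_{k-1}$. Otherwise, it is offered to $[0..\rho-1]\subseteq I_{k-1}$.

**Spreading a value.** Let $\theta=n/\rho$ for uniform selection and $\theta=n$ for cyclical selection. Assume that level $k\ge1$ is attained, and let $\ell\in[\rho..w_k]$.

Consider an interval $J\subseteq I_k$ with $\rho\le|J|<\ell$ whose members hold values of at most $k$. The set $I_k$ extends beyond $J$ on some side. By (M1) and (S1), one of the $\lceil\rho/2\rceil$ outermost members of $J$ on that side creates a copy within $O(\theta)$ expected iterations. This extends $J$ by at least $\rho/2$ subproblems or to the end of $I_k$.

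After at most $2\ell/\rho+2\le4\ell/\rho$ extensions, we have $|J|\ge\ell$. This takes $O(\theta\ell/\rho)$ expected iterations.

**Finding an improvement.** By (M1), at most $4n/k$ selections from $J$ are now needed in expectation to create a value of at most $k-1$. By (S1), going from level $k$ to level $k-1$ thus takes
$$O\big(\theta\ell/\rho+n^2/(k\ell)\big)$$
expected iterations in total. For cyclical selection, the first term absorbs the additive $n+1$ in (S1).

Let $\ell^*=n\sqrt{\rho/(\theta k)}$. If $\ell^*\ge\rho$, we may choose $\ell=\min\{w_k,\lceil\ell^*\rceil\}$, and the bound becomes
$$O\Big(n\sqrt{\frac{\theta}{\rho k}}+\frac{n^2}{kw_k}\Big).\tag{4}$$

The second terms of (4) sum to $O(B)$ over $k\in[1..n]$. For the adaptive rule, this follows from $w_k\ge(\delta+1)/7$. For the fixed rule, we have $w_k\ge(\delta+k+1)/7$ and
$$\sum_{k\le\delta+1}\frac1{k(\delta+1)}+\sum_{k>\delta+1}\frac1{k^2}=O\Big(\frac{\log(\delta+2)}{\delta+1}\Big).$$

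**Uniform selection.** Here $\ell^*=\rho\sqrt{n/k}\ge\rho$ for all $k$. Summing (4) gives $O(n^2/\rho+B)$.

**Cyclical selection.** Here $\ell^*=\sqrt{n\rho/k}\ge\rho$ for all $k\le k_0:=\lfloor n/\rho\rfloor$. Summing (4) over these $k$ gives $O(n^2/\rho+B)$.

To attain level $k_0$ in the first place, we only use $J=[0..\rho-1]$. This set lies in every $I_k$, and each offspring created in $J$ is offered to all of $J$. By (M1) and Lemma 5, the expected number of selections from $J$ that we need is at most
$$\sum_{k=k_0+1}^n\frac{4n}k\le4n\ln(2\rho).$$
By (S1), these take $O(n^2\log(\rho+1)/\rho)$ expected iterations.

**Concluding.** If $\rho=r$, both totals are $O(A+B)$. Otherwise, $\rho=w_0=\Theta(\delta+1)$, so $n^2\log(\rho+1)/\rho=O(B)$ and both totals are $O(B)$. ∎

## Appendix B: Proof of Lemma 10

With probability $1-o(1)$, all initial values are at least $K+2$, and one of them is at least $n/2$. We fix such an initial population and consider only the first $T^*$ iterations. For $k\in[1..K+1]$, *phase $k$* consists of the iterations that start with record $k$. It may be empty.

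Partition the inner subproblems, from left to right, into *blocks* of $r$ consecutive indices. The last block may be shorter. An offspring created in a block is offered to the whole block, and among the other blocks it reaches only the two adjacent ones. An offspring of an outer subproblem reaches only the first block.

**Barriers.** Fix $k\in[1..K+1]$. While the record is $k$, the number $a$ is constant, $b$ does not decrease, and $b-a\ge n/3$. Moreover, $a\ge k-2\delta-2$. For the fixed rule, this uses $k\le\delta+2$. Every inner subproblem $i$ therefore satisfies
$$t_i\ge k-2\delta-2+i/3\ge k+2.$$

Let $u\in\{k,k+1\}$. We claim:

> $(**)$ If a member of a block creates the value $u+1$ in phase $k$, then no member of this block holds $u$ at the start of any later iteration of the phase.

Let $i$ be a member of the block. Since $u<t_i$, we have $g_i(u)=\lambda_i(b-u)$ with $\lambda_i>0$. Hence $g_i(v)<g_i(u)$ is equivalent to
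$$v>u\quad\text{and}\quad(1-\lambda_i)(v-a)<\lambda_i(b-u).$$
As $u+1\le t_i$, the value $v$ held by $i$ satisfies this condition right after $u+1$ is offered. The condition survives an increase of $b$. It also survives a replacement, which never increases $g_i$ for the current reference point. This proves $(**)$.

A parent of value $u$ produces $u+1$ with probability at least $(n-u)/(en)\ge1/4$. By $(**)$, from any point in time on, a block performs at most $4$ further mutations of parents of value $u$ in phase $k$, in expectation. Let $X_u$ be the total number of such mutations over all blocks. We obtain
$$E[X_{k+1}]\le4(n+1).\tag{5}$$

**The record reaches few blocks.** We need a much better bound for $X_k$. Call a block *reached* once one of its members holds $k$ while the record is $k$. It is reached *indirectly* if the offspring responsible was created by an inner subproblem from a parent of value $k$. Otherwise, it is reached *directly*. Let $Y$ and $D$ be the numbers of indirectly and directly reached blocks.

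Let $S$ count the iterations of phase $k$ in which an inner subproblem creates $k$ from a parent of larger value. Each of them reaches at most three blocks, and so does the iteration that first creates $k$. Outer subproblems reach only the first block. Thus $D\le3S+4$. By (M3) and (5),
$$E[S]\le4(n+1)\frac{k+1}n+T^*\Big(\frac{k+1}n\Big)^2=O(k^2\log n).$$

Assign each indirectly reached block to the adjacent block from which it first received $k$. That block was reached earlier. A directly reached block is assigned at most two blocks. An indirectly reached block is assigned at most one, because one of its neighbors was reached before it.

By $(**)$, a block is assigned none if its first mutation of a parent of value $k$ produces $k+1$. When this mutation takes place, it is already determined whether the block was reached indirectly, and the outcome is $k+1$ with conditional probability at least $1/4$. Consequently,
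$$E[Y]\le2E[D]+\tfrac34E[Y],$$
that is, $E[Y]\le8E[D]$. Only reached blocks contribute to $X_k$, and each contributes at most $4$ in expectation once it is reached. Hence
$$E[X_k]\le4E[D+Y]\le36E[D]=O(k^2\log n).\tag{6}$$

**How a phase ends.** By (M3), (5), and (6), the following events in phase $k$ have at most the stated probabilities.

| Event | Probability bound |
|---|---|
| An inner subproblem lowers the record from a parent of value $k$ | $E[X_k]\cdot k/n$ |
| An inner subproblem lowers the record from a parent of value $k+1$ | $E[X_{k+1}]\cdot(k/n)^2$ |
| The record is lowered from a parent of value at least $k+2$ | $T^*(k/n)^3$ |
| A parent of value $k+1$ produces a value of at most $k-2$ | $T^*(k/n)^3$ |
| A parent of value $k$ produces a value of at most $k-2$ | $(4n/k)(k/n)^2$ |

The last row uses that each mutation of a parent of value $k$ ends the phase with probability at least $k/(4n)$, by (M1). The phase thus contains at most $4n/k$ such mutations in expectation.

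Each bound in the table is $O(k^3\log(n)/n)$. Their sum over all $k\in[1..K+1]$ is $O(n^{-1/5}\log n)=o(1)$. Finally, by (M3), the probability that a parent of value at least $K+2$ produces a value below $K$ in one of the first $T^*$ iterations is at most $T^*(K/n)^3=o(1)$.

If none of these events occurs, then the first record of at most $K+1$ is $K$ or $K+1$. Every later improvement within the first $T^*$ iterations lowers the record by exactly one and is made by an outer subproblem. This proves the lemma. ∎
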